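# The Lasting Cost of Correct Restrictions in Averaging Nested Linear Models: One Restriction versus Two

Claude

*Autonomous unpublished manuscript*

A tracking portfolio can be estimated by averaging nested regressions that each obey the portfolio's linear restrictions. This paper determines how much the best such average can lose, at *every* large sample size, to a feasible average that ignores the restrictions although they are correct. The setting is a fixed infinite-order regression with well-conditioned Gaussian regressors and Gaussian errors whose covariance is known and well conditioned.

For a single budget constraint, the ratio of average squared errors can stay above a multiple of $\log n$, but not of $(\log n)^{1+\varepsilon}$. For a single arbitrary restriction the threshold is $(\log n)^2$. For two or more portfolio restrictions it jumps to $\sqrt n\log n$, which a long-only target attains. These three thresholds follow from necessary and sufficient integral tests. With two or more arbitrary restrictions, every rate $o(n)$ is attainable.

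## 1. Introduction

When the return of a target is regressed on stock returns, the coefficients are investment proportions and satisfy linear restrictions. Xie and Du [1] studied this problem with $p$ required stocks, infinitely many alternative stocks, and $p$ restrictions. They truncated the regression and the restrictions together, averaged the resulting least squares fits, and chose the weights by a $k$-class generalized information criterion ($k$-GIC). Their main results state that the chosen average is asymptotically as accurate as the best average of these fits.

This paper asks how far that benchmark can be improved. In a correctly specified finite model, a correct linear restriction never increases the squared error of the least squares fit. In [1], however, the restrictions hold for the full coefficient sequence and generally fail for its truncations. Each candidate must assign the capital of the omitted stocks to the included ones, which creates additional bias.

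The theory of least squares averaging is well developed. Hansen [2] studied asymptotic optimality for discrete weights, and Peng, Li, and Yang [3] treated continuous weights with many nested models. Peng [4] obtained minimax rates for aggregating affine estimators. Peng and Yang [5] and Xu and Zhang [6] compared the best nested average with the best single model, and Cui and Yang [7] gave the sharp factor two for this comparison. These works do not measure the effect of restricting the candidates.

Selection under linear restrictions was considered by Lai and Xie [8] and by Tian, Hurvich, and Simonoff [9]. Al-Ghattas [10] showed that tightening a correct convex constraint can increase the risk of least squares, for a geometric reason that does not involve truncation. In polynomial approximation, Paszkowski [11] showed that finitely many interpolation conditions cost at most a constant factor. Those conditions are bounded functionals. The budget constraint is unbounded on $\ell^2$, or irregular in the terminology of Chen and Pouzo [12].

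We study the loss that one fixed model can suffer at all large sample sizes, and call it the *lasting cost*. Under Assumptions 1 below, the following costs are attainable.

| Restrictions | $p=1$ | $p\ge2$ |
|---|---|---|
| Portfolio | $\log n$ | $\sqrt n\log n$ |
| Bounded coefficients | $(\log n)^2$ | $\sqrt n\log n$ |
| Arbitrary | $(\log n)^2$ | every $o(n)$ |

None of the five explicit entries can be multiplied by $(\log n)^\varepsilon$, and the cost is always $o(n)$. We know of no earlier determination of these thresholds.

The jump has a simple explanation. One restriction can be very costly along a subsequence, but there must be sample sizes at which it is nearly free. Two restrictions can take turns. A similar contrast between one and two dimensions occurs for Khintchine's singular systems in Diophantine approximation [13], although no result from that theory is used here.

Section 2 describes the models and estimators. Section 3 reduces their average squared errors to two deterministic quantities. Section 4 proves the thresholds, Section 5 gives examples, and Section 6 concludes.

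## 2. Model Set-Up and Average Estimator

After each restriction is divided by its nonzero diagonal coefficient, the model of [1] reads

$$y_i=\mu_i+e_i,\qquad \mu_i=\sum_{s=1}^p x_{i,s}\theta_s+\sum_{j=1}^\infty z_{i,j}\psi_j,\qquad i=1,\dots,n, \tag{1}$$

$$\text{subject to}\qquad \Theta=b+\sum_{j=1}^\infty a_j\psi_j. \tag{2}$$

Here $\Theta=(\theta_1,\dots,\theta_p)^T$, and $b,a_1,a_2,\ldots\in\mathbb R^p$ are known.

The restrictions are *bounded* if $\sup_j\|a_j\|<\infty$. They are *portfolio restrictions* if every $-a_j$ is a probability vector and the entries of $b$ sum to one. In that case all coefficients sum to one, and stock $j$ is financed by selling the required stocks in the proportions $-a_j$. For $p=1$ this is the budget constraint $\theta_1+\sum_j\psi_j=1$.

**Assumptions 1.** There is a constant $\kappa\ge1$ such that the following hold.

(i) The coefficients and restrictions do not depend on $n$. Moreover, $\sum_j\psi_j^2<\infty$, infinitely many $\psi_j$ are nonzero, and the series in (2) converges.

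(ii) The rows $(x_i,z_i)$ are independent copies of a centered Gaussian sequence. Every finite linear combination of its entries, with coefficient vector $\beta$, has variance in $[\kappa^{-1}\|\beta\|^2,\kappa\|\beta\|^2]$.

(iii) The error vector $e\sim N(0,\Omega_n)$ is independent of the regressors, and $\Omega_n$ is known, with eigenvalues in $[\kappa^{-1},\kappa]$.

Condition (iii) allows independent, heteroscedastic, and serially dependent errors. It replaces the trace condition (17) of [1], which excludes i.i.d. errors if it is read uniformly in $n$.

Write $Y$ for the response vector, $X$ for the matrix of required regressors, and $Z_j$ for the $j$th alternative regressor. Fix integers $M=M_n$ with $n/2\le M\le n-p$. For $1\le K\le M$, the restricted fit $\widetilde\mu_K$ of [1] is the projection of $Y$ onto

$$Xb+\operatorname{span}\{Z_j+Xa_j:j\le K\}.$$

The unrestricted fit $\widehat\mu_K$ is the projection onto the column space of $(X,Z_1,\dots,Z_K)$. For $w$ in the simplex $\mathscr W\subset\mathbb R^M$, put

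$$\widetilde\mu(w)=\sum_K w_K\widetilde\mu_K,\qquad \widehat\mu(w)=\sum_K w_K\widehat\mu_K .$$

A lower bound over $\mathscr W$ also covers every sublist of these models and every weight grid.

The approximation errors are described by

$$B_K=\sum_{j>K}\psi_j^2,\qquad t_K=\sum_{j>K}a_j\psi_j,\qquad G_K=I_p+\sum_{j\le K}a_ja_j^T,$$

$$\widetilde B_K=B_K+t_K^TG_K^{-1}t_K. \tag{3}$$

**Lemma 1.** *The number $\widetilde B_K$ is the squared $\ell^2$ distance from the true coefficients to the coefficient set of the $K$th restricted model. It decreases to zero, and for every $v\ne0$,*

$$\frac{(v^Tt_K)^2}{v^TG_Kv}\le\widetilde B_K\le B_K+\|t_K\|^2. \tag{4}$$

*Proof.* Let $F_K=(I_p,-a_1,\dots,-a_K)$. The coefficient set is $\{\beta:F_K\beta=b\}$, padded with zeros. The matrix $F_K$ maps the truncated true coefficients to $b+t_K$, and $F_KF_K^T=G_K$. Their squared distance to the set is therefore $t_K^TG_K^{-1}t_K$, and the omitted coordinates add $B_K$.

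The sets are nested, so $\widetilde B_K$ is nonincreasing. The Cauchy–Schwarz inequality and $G_K\succeq I_p$ give (4). Finally, $B_K\to0$ and $t_K\to0$. □

For real $u\ge1$, write $B(u)=B_{\lfloor u\rfloor}$, and likewise for the other sequences. For real $n\ge1$, define

$$\xi(n)=\min_{K\ge1}\max\{K,nB_K\},\qquad \widetilde\xi(n)=\min_{K\ge1}\max\{K,n\widetilde B_K\},\qquad \rho(n)=\frac{\widetilde\xi(n)}{\xi(n)}.$$

**Lemma 2.** *For $u\ge1$,*

$$\xi(n)\le u\iff nB(u)\le u. \tag{5}$$

*The function $\xi(n)$ is nondecreasing and unbounded, while $\xi(n)/n$ decreases to zero. The same statements hold for $\widetilde\xi$ and $\widetilde B$. Hence $1\le\rho(n)=o(n)$, and $\rho$ varies by at most a factor two on $[n,2n]$.*

*Proof.* We have $\xi(n)\le u$ exactly when some $K\le u$ satisfies $nB_K\le u$. Monotonicity of $B_K$ gives (5). The other claims follow from the definitions, because $B_K$ and $\widetilde B_K$ are positive and tend to zero. □

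Below, $c$ and $C$ denote positive constants that may change from line to line.

## 3. Average Squared Error

Define

$$L_n(w)=n^{-1}\|\widehat\mu(w)-\mu\|^2,\qquad \widetilde L_n(w)=n^{-1}\|\widetilde\mu(w)-\mu\|^2,$$

and let $R_n(w)$ and $\widetilde R_n(w)$ be their expectations given the regressors. We use the $k$-GIC with $k=1$ and a fixed $\hbar>1$. Thus $\widehat w$ minimizes

$$\|Y-\widehat\mu(w)\|^2+2\hbar\operatorname{tr}(P(w)\Omega_n) \tag{6}$$

over $\mathscr W$, where $P(w)$ is the averaged hat matrix. Let $\widetilde w$ minimize the same criterion for the restricted fits.

The next theorem shows that $\rho(n)$ is the statistical cost of the restrictions. Its ingredients are familiar: the monotone shrinkage form of nested averages [3, 14], the comparison of averaging with selection [5–7], and penalization above the Mallows level [15].

We use two standard Gaussian inequalities [16]. If $F$ is 1-Lipschitz and $e\sim N(0,\Omega_n)$ with $\Omega_n\preceq\kappa I$, then

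$$\operatorname{Var}F(e)\le\kappa,\qquad \Pr\{F(e)>EF(e)+s\}\le \exp\{-s^2/(2\kappa)\}\quad(s>0). \tag{7}$$

**Theorem 3.** *Under Assumptions 1, there are $c,C>0$ depending only on $\kappa,p,\hbar$ such that, with probability tending to one,*

$$nL_n(\widehat w),\quad \inf_w nL_n(w),\quad \inf_w nR_n(w)\ \in\ [c\,\xi(n),\,C\xi(n)],$$

$$n\widetilde L_n(\widetilde w),\quad \inf_w n\widetilde L_n(w),\quad \inf_w n\widetilde R_n(w)\ \in\ [c\,\widetilde\xi(n),\,C\widetilde\xi(n)].$$

*In particular, $\inf_w\widetilde L_n(w)/L_n(\widehat w)$ lies between two constant multiples of $\rho(n)$ with probability tending to one.*

*Proof.* In the restricted case, subtract $Xb$ from $Y$ and $\mu$. In both cases the fits are then $P_KY$, for nested orthogonal projections of rank $d_K\in\{K,K+p\}$ almost surely. We treat the cases together, omit tildes, and write $\xi=\xi(n)$. Put

$$\Delta_K=\|(I-P_K)\mu\|^2,\qquad T_K=\operatorname{tr}(P_K\Omega_n)\in[d_K/\kappa,\ \kappa d_K].$$

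The residual from the population regression of $\mu_i$ on the regressors of model $K$ is Gaussian and independent of them. By Assumptions 1(ii) and Lemma 1, its variance lies in $[B_K/\kappa,\kappa B_K]$. The quantity $\Delta_K$ equals this variance times a $\chi^2_{n-d_K}$ variable. So, for any deterministic $K=o(n)$, with probability tending to one,

$$nB_K/(2\kappa)\le\Delta_K\le2\kappa nB_K. \tag{8}$$

From now on we condition on the regressors.

*Lower bounds.* Take $K=\lfloor\xi/2\rfloor$ and $d=d_K$. By (5) and (8), we may assume $\Delta_K\ge\xi/(4\kappa)$.

Choose an orthonormal basis of $\mathbb R^n$ adapted to the nested spaces, with signs such that the coordinates $\nu_j$ of $\mu$ are nonnegative. Let $\epsilon_j$ be the coordinates of $e$. In this basis $P(w)$ is diagonal, with entries $1\ge\gamma_1\ge\dots\ge\gamma_n\ge0$, and

$$nL_n(w)=\sum_j\{\gamma_j\epsilon_j-(1-\gamma_j)\nu_j\}^2 .$$

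Define $S_1,S_2\ge0$ by

$$S_1^2=\sum_{j\le d}(-\epsilon_j)_+^2,\qquad S_2^2=\sum_{j>d}\{\nu_j-(\epsilon_j)_+\}_+^2 .$$

If $\gamma_d\ge1/2$, then $nL_n(w)\ge S_1^2/4$. Otherwise $nL_n(w)\ge S_2^2/4$.

Both $S_1$ and $S_2$ are 1-Lipschitz in $e$. By symmetry of each $\epsilon_j$, we have $ES_1^2\ge d/(2\kappa)$ and $ES_2^2\ge\Delta_K/2$. Both bounds are at least $c\xi\to\infty$. The variance bound in (7) and Chebyshev's inequality now give $\inf_w nL_n(w)\ge c\xi$ with conditional probability tending to one. Taking conditional expectations gives the lower bound for $R_n$.

*Upper bounds.* Take $K=\lfloor\xi\rfloor$. By (5) and (8), we may assume $\Delta_K\le2\kappa\xi$. Hence $\inf_w nR_n(w)\le\Delta_K+T_K\le C\xi$.

Fix $h\in(1,\hbar)$. By (7), $\Pr\{\|P_Je\|^2>hT_J\}\le\exp(-cJ)$. Since $K\to\infty$, we may assume $\|P_Je\|^2\le hT_J$ for all $J\ge K$.

Let $J$ be the larger of $K$ and the last index receiving positive weight under $\widehat w$. If $J>K$, moving a little weight from model $J$ to model $K$ cannot decrease (6). Differentiating gives

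$$\hbar(T_J-T_K)\le\sum_{d_K<j\le d_J}(1-\gamma_j)(\nu_j+\epsilon_j)^2\le\left(\sqrt{\Delta_K}+\sqrt{hT_J}\right)^2 .$$

As $h<\hbar$, it follows that $T_J\le C\xi$. This also holds if $J=K$.

Since $\widehat\mu(\widehat w)$ lies in the range of $P_J$, comparing (6) at $\widehat w$ with its value at model $J$ yields $\|\widehat\mu(\widehat w)-P_JY\|^2\le2\hbar T_J$. Also $\|P_JY-\mu\|^2\le\Delta_K+hT_J$. Therefore $nL_n(\widehat w)\le C\xi$. □

## 4. The Lasting Cost and Its Sharp Thresholds

A positive function $\phi$ is an *attainable lasting cost* for a class of restrictions if some model in that class satisfies Assumptions 1 and

$$\liminf_{n\to\infty}\rho(n)/\phi(n)>0 .$$

By Theorem 3, the feasible unrestricted average then beats every restricted average by a factor $c\phi(n)$, with probability tending to one. This includes restricted averages whose weights are chosen with knowledge of $\mu$.

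Let $\mathscr L$ be the class of nondecreasing unbounded functions $\ell:[1,\infty)\to[2,\infty)$ such that

$$\ell(u^2)\le D\,\ell(u)\qquad(u\ge1) \tag{9}$$

for some constant $D$. Such a function grows at most like a power of $\log u$, and $\ell(Cu^C)=O(\ell(u))$ for every $C$. For rates built from $\ell$ and $\sqrt n$, Lemma 2 lets $n$ range over either the integers or the reals.

The thresholds are given by two conditions:

$$\int_1^\infty\frac{du}{u\,\ell(u)}=\infty, \tag{10}$$

$$\int_1^\infty\frac{du}{u\,\ell(u)\log\ell(u)}=\infty. \tag{11}$$

Both hold when $\ell(u)=\log u$ for large $u$, and both fail for $(\log u)^{1+\varepsilon}$.

We first control $t_K$ through the unrestricted risk.

**Lemma 4.** *Suppose that the restrictions are bounded. Put*

$$n_i=2^i,\qquad u_i=\xi(n_i),\qquad c_i=u_i/\sqrt{n_i},\qquad s_i=\min\Big\{1,\sum_{r\ge i}c_r\Big\}.$$

*There is a constant $A$ such that $\|t(u)\|\le As_i$ for all $i$ and all $u\ge u_i$. Moreover, $\sum_i\min\{1,c_i/s_i\}=\infty$.*

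*Proof.* Lemma 2 gives $u_{r+1}\le2u_r$ and $B(u_r)\le u_r/n_r$. By the Cauchy–Schwarz inequality,

$$\sum_{u_r<j\le u_{r+1}}|\psi_j|\le\sqrt2\,c_r .$$

Summing over $r\ge i$, and using the boundedness of $a_j$ and $t_K$, proves the first claim.

The second claim is the classical Abel–Dini argument. It is immediate if $\sum c_i=\infty$. Otherwise, for every large $i$ we have $c_i\le s_i$ and $\sum_{r\ge i}c_r/s_r\ge\sum_{r\ge i}c_r/s_i=1$, so the series diverges. □

**Theorem 5.** *Let $p=1$ and $\ell\in\mathscr L$. For the budget constraint, $\ell(n)$ is an attainable lasting cost if and only if (10) holds. In that case all coefficients can be taken positive, with $\psi_j$ decreasing.*

*Proof. Necessity.* Here $G(u)\ge u$. In the notation of Lemma 4, take $u=\max\{2u_i,As_i\sqrt{2n_i}\}$. Then

$$n_i\widetilde B(u)\le u_i+A^2n_is_i^2/u\le u .$$

Thus $\rho(n_i)\le C\max\{1,s_i/c_i\}$, and so $\sum_i1/\rho(2^i)=\infty$. If $\ell$ is attained, then $\sum_i1/\ell(2^i)=\infty$, which is (10).

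*Sufficiency.* Let $\theta_1=\tau_0=1/2$, and define

$$\tau_j=\frac{\tau_{j-1}}{1+1/(j\ell(j))},\qquad \psi_j=\tau_{j-1}-\tau_j=\frac{\tau_j}{j\ell(j)} .$$

By (10), $\tau_j\to0$. Hence the budget constraint holds and $|t_K|=\tau_K$. For $u\ge1$,

$$\tau(u)\ge\frac1{4u},\qquad B(u)\le\frac{2\tau(u)^2}{u\,\ell(u)^2},\qquad \widetilde B(u)\ge\frac{\tau(u)^2}{2u}.$$

Put $q=\widetilde\xi(n)$. By (5), $n\tau(q)^2\le2q^2$. Therefore $n\le32q^4$ and $\ell(n)\le C\ell(q)$.

Let $u=q/\ell(q)$. For large $n$ we have $u\ge\sqrt q$, so $\ell(u)\ge\ell(q)/D$ and

$$\log\frac{\tau(u)}{\tau(q)}\le\sum_{u<j\le q}\frac1{j\ell(j)}\le\frac{1+\log\ell(q)}{\ell(u)}\le D .$$

It follows that $nB(u)\le Cq^2/(u\ell(q)^2)=Cu$. Thus $\xi(n)\le Cq/\ell(q)$ and $\rho(n)\ge c\ell(n)$. □

An arbitrary restriction can be more costly, but its lasting cost remains logarithmic however fast its coefficients grow.

**Theorem 6.** *Let $p=1$ and $\ell\in\mathscr L$. Among arbitrary restrictions, $\ell(n)^2$ is an attainable lasting cost if and only if (11) holds. In that case one can take $a_j\in\{0,1\}$.*

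*Proof.* Suppose that a sequence $k_i\ge1$ satisfies $\ell(k_i)\le k_{i+1}/k_i\le2\ell(k_i)^2$. For large $i$ we have $k_{i+1}\le k_i^2$. By (9), the part of the integral (11) over $[k_i,k_{i+1}]$ is then comparable to $1/\ell(k_i)$. Consequently,

$$(11)\iff\sum_i1/\ell(k_i)=\infty. \tag{12}$$

*Necessity.* Fix $c>0$ and $n_1$ such that $\rho(n)>c\ell(n)^2$ for $n\ge n_1$, and $c\ell(n_1)\ge1$. Put

$$n_{i+1}=n_i\ell(n_i),\qquad u_i=\xi(n_i),\qquad q_i=c\ell(n_i)^2u_i .$$

Lemma 2 gives $\max\{2u_i,u_{i+1}\}\le q_i<\widetilde\xi(n_i)$. By (5), $n_i\widetilde B(u_{i+1})>q_i$, whereas $n_iB(u_{i+1})\le n_iB(u_i)\le u_i$. Subtracting,

$$\frac{t(u_{i+1})^2}{G(u_{i+1})}>\frac{q_i}{2n_i}\ge\frac c2\,\ell(n_i)^2B(u_i). \tag{13}$$

On the other hand, the Cauchy–Schwarz inequality gives

$$|t(u_i)-t(u_{i+1})|^2\le G(u_{i+1})B(u_i).$$

Together these imply

$$|t(u_i)|\le\{1+C/\ell(n_i)\}\,|t(u_{i+1})| .$$

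By (13), $t(u_2)\ne0$, while $t(u_i)\to0$. Hence $\sum_i1/\ell(n_i)=\infty$, and (12) gives (11).

*Sufficiency.* Let $k_1=2$ and $k_{i+1}=k_i\lceil\ell(k_i)^2\rceil$, so that $k_i\ge2^i$. Put $\tau_0=1$ and $\tau_i=\tau_{i-1}/(1+1/\ell(k_i))$. Then $\tau_i\ge\frac23\tau_{i-1}$, and $\tau_i\to0$ by (12).

For $k_i<j\le k_i+2^i$, set

$$a_j=1,\qquad \psi_j=2^{-i}(\tau_{i-1}-\tau_i)=2^{-i}\tau_i/\ell(k_i).$$

Set $a_j=\psi_j=0$ elsewhere, take $b=0$, and define $\Theta$ by (2). Then $t(k_i)=\tau_{i-1}$ and $G(k_i)\le2^i$, so

$$B(k_i)\le\frac{2^{1-i}\tau_i^2}{\ell(k_i)^2},\qquad \widetilde B(k_{i+2})\ge\frac{2^{-i}\tau_i^2}{9}.$$

For large $n$, choose $i$ with $k_{i+1}\le q=\widetilde\xi(n)<k_{i+2}$. Since $n\widetilde B(k_{i+2})\le q$,

$$\xi(n)\le\max\{k_i,nB(k_i)\}\le18q/\ell(k_i)^2 .$$

Also $n\le9(9/2)^ik_{i+2}\le9k_i^7$ for large $i$. Thus $\ell(n)\le C\ell(k_i)$, and $\rho(n)\ge c\ell(n)^2$. □

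We now state the main theorem.

**Theorem 7.** *Let $p\ge2$ and $\ell\in\mathscr L$. The following statements are equivalent.*

*(i) Condition (10) holds.*

*(ii) The rate $\sqrt n\,\ell(n)$ is an attainable lasting cost for bounded restrictions.*

*(iii) Some model with portfolio restrictions, positive coefficients, and nonincreasing $\psi_j$ satisfies Assumptions 1 and $\rho(n)\ge\sqrt n\,\ell(n)$ for all large $n$.*

*Proof.* Clearly (iii) implies (ii). Assume (ii) and use the notation of Lemma 4. By (4), the number $u=u_i+A^2n_is_i^2$ satisfies $n_i\widetilde B(u)\le u$. Since $s_i\le1$,

$$\rho(n_i)\le1+A^2\sqrt{n_i}\,s_i^2/c_i\le C\sqrt{n_i}\max\{1,s_i/c_i\}.$$

Lemma 4 gives $\sum_i1/\ell(2^i)=\infty$, which is (i).

It remains to derive (iii) from (i). We take

$$a_j=-(\alpha_j,\,1-\alpha_j,\,0,\dots,0)^T$$

and alternate two kinds of stages. In one, capital is spread thinly over many stocks while $\alpha_j$ stays constant. In the other, $\alpha_j$ drifts slowly upward over stocks that hold very little capital.

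*Step 1: the form of the model.* Put $f(j)=1/(j\ell(j))$ and $m_i=2^{-i-3}$ for $i\ge1$. We shall choose integers

$$0=V_0=V_0'<U_1<V_1<U_1'<V_1'<U_2<\cdots$$

and numbers $\eta_i,\eta_i'\in(0,m_i]$, with $\eta_i$ nonincreasing. The endpoints $V_i$ and $V_i'$ are always the least integers such that

$$\eta_i\sum_{U_i<j\le V_i}f(j)\ge m_i,\qquad \eta_i'\sum_{U_i'<j\le V_i'}f(j)\ge m_i. \tag{14}$$

They exist by (10), and both left sides are at most $2m_i$. Define

$$\psi_j=\eta_if(\max\{j,U_i\})\qquad(V_{i-1}<j\le V_i).$$

Starting from $\alpha_0=0$, let $\alpha_j-\alpha_{j-1}=\eta_i'f(j)$ for $U_i'<j\le V_i'$, and let $\alpha_j=\alpha_{j-1}$ for all other $j$.

The sequence $\psi_j$ is positive and nonincreasing, and $\sum\psi_j\le3\sum m_i=3/8$. Also $0\le\alpha_j\le1/4$. Set $\theta_s=(1-\sum\psi_j)/p$ and $b=\Theta-\sum a_j\psi_j$. These are portfolio restrictions, and all coefficients are positive.

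*Step 2: the unrestricted approximation error.* For $j>V_{i-1}$ we have $\psi_j\le\eta_if(j)$. Therefore

$$B(u)\le\frac{2\eta_i^2}{u\,\ell(u)^2}\qquad(u\ge\max\{1,V_{i-1}\}). \tag{15}$$

Moreover, $B(V_i)\le\psi_{V_i+1}\sum_j\psi_j\le1/U_{i+1}$. Hence

$$\xi(n)\le V_i\qquad(n\le U_{i+1}). \tag{16}$$

*Step 3: the restricted approximation error.* Apply (4) with $v=(\alpha_K-1,\alpha_K,0,\dots,0)^T$. Since $v^Ta_j=\alpha_j-\alpha_K$ and $\|v\|\le1$, we obtain $\widetilde B_K\ge\sigma_K^2/g_K$, where

$$\sigma_K=\sum_{j>K}(\alpha_j-\alpha_K)\psi_j,\qquad g_K=1+\sum_{j\le K}(\alpha_K-\alpha_j)^2 .$$

All terms of $\sigma_K$ are nonnegative. If $K\le U_{i+1}$, the indices $j\in(U_{i+2},V_{i+2}]$ satisfy $\alpha_j-\alpha_K\ge m_{i+1}$ and carry total capital at least $m_{i+2}$. With $\delta_i=(m_{i+1}m_{i+2})^2$, this gives

$$\widetilde B(u)\ge\delta_i/g(u)\qquad(1\le u\le U_{i+1}). \tag{17}$$

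Put $H_i=1+V_{i-1}'$. Since $\alpha_j$ is constant on $[V_{i-1}',U_i']$,

$$g(u)\le H_i\qquad(1\le u\le U_i'). \tag{18}$$

For $V_{i-1}'<j\le u\le U_{i+1}$, we have $\alpha_{\lfloor u\rfloor}-\alpha_j\le\eta_i'\log(u/j)/\ell(j)$. Splitting at $j=\sqrt u$, and using (9) and $\sum_{j\le u}\log^2(u/j)\le2u$, we find

$$\sum_{j\le u}\frac{\log^2(u/j)}{\ell(j)^2}\le\sqrt u\log^2u+\frac{2D^2u}{\ell(u)^2}\le\frac{C_0u}{\ell(u)^2},$$

where $C_0$ depends only on $\ell$. Consequently,

$$g(u)\le H_i+C_0(\eta_i')^2u/\ell(u)^2\qquad(1\le u\le U_{i+1}). \tag{19}$$

*Step 4: the choice of parameters.* Estimates (15)–(19) hold for every choice allowed in Step 1. Suppose that stages $1,\dots,i-1$ are fixed. Then $\lambda_i=\delta_i/H_i<1$ is known.

First choose $\eta_i\le\lambda_i/(2D^2)$, subject to Step 1, and $U_i>V_{i-1}'$ so large that

$$\lambda_i\sqrt n/\ell(n)\ge\max\{V_{i-1},n^{1/4}\}\qquad(n\ge U_i). \tag{20}$$

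This determines $V_i$ by (14). Next choose $\eta_i'\le m_i$ with $C_0D^2(\eta_i')^2V_i^2\le\delta_i/4$, and $U_i'>V_i$ so large that

$$V_i\sqrt n\,\ell(n)\le\lambda_in/4\qquad(n\ge U_i'). \tag{21}$$

This determines $V_i'$. Both choices are possible because $\ell(n)=n^{o(1)}$.

*Step 5: the range $U_i\le n\le U_i'$.* By (17) and (18),

$$\widetilde\xi(n)\ge\min\{U_i',\lambda_in\}=\lambda_in .$$

Take $u=\lambda_i\sqrt n/\ell(n)$. By (20), $\ell(u)\ge\ell(n)/D^2$ and (15) applies. It gives

$$nB(u)\le2D^4(\eta_i/\lambda_i)^2u\le u .$$

Thus $\xi(n)\le u$ and $\rho(n)\ge\sqrt n\,\ell(n)$.

*Step 6: the range $U_i'\le n\le U_{i+1}$.* Take $u=V_i\sqrt n\,\ell(n)$. By (21), $\sqrt n\le u\le n\le U_{i+1}$, so $\ell(u)\ge\ell(n)/D$. From (19) and (21),

$$u\,g(u)\le uH_i+C_0D^2(\eta_i')^2V_i^2n\le\delta_in/2 .$$

Now (17) gives $n\widetilde B(u)>u$, so $\widetilde\xi(n)>u$. Together with (16), this yields $\rho(n)\ge\sqrt n\,\ell(n)$.

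The two ranges cover every $n\ge U_1$, which proves (iii). □

Without a bound on $a_j$, the unrestricted average can converge almost at the parametric rate while every restricted average converges arbitrarily slowly.

**Theorem 8.** *Let $p\ge2$ and $\omega(n)\to\infty$. Some model satisfying Assumptions 1 has*

$$\xi(n)\le\omega(n)\quad\text{and}\quad\widetilde\xi(n)\ge n/\omega(n)\qquad\text{for all large }n.$$

*Hence a positive function $\phi$ is an attainable lasting cost for arbitrary restrictions if and only if $\phi(n)=o(n)$.*

*Proof.* We may assume that $\omega$ is nondecreasing. Let $v_i$ be the first coordinate vector for odd $i$ and the second for even $i$. Given integers $1\le k_1<k_2<\cdots$ and positive numbers $\varepsilon_i$ with $\varepsilon_1\le1/2$ and $\varepsilon_{i+1}\le\varepsilon_i/2$, set

$$\psi_{k_i}=\varepsilon_i,\qquad a_{k_i}=2^{-i}\varepsilon_i^{-1}v_i .$$

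All other $\psi_j$ and $a_j$ are zero, $b=0$, and $\Theta$ is defined by (2). Apply (4) with $v=v_i$ and $K=k_{i+2}-1$. Since $v_i^Ta_{k_{i+1}}=0$,

$$\widetilde B_K\ge\delta_i:=4^{-i-2}\Big(1+\sum_{r\le i}\varepsilon_r^{-2}\Big)^{-1}.$$

Writing $N_i=1/(2\varepsilon_i^2)$, we obtain

$$\widetilde\xi(n)\ge\min\{k_{i+2},\delta_in\},\qquad \xi(n)\le\max\{k_i,n/N_{i+1}\}.$$

Choose $k_1,\varepsilon_1,k_2,\varepsilon_2,\dots$ in this order, so that $\omega(N_i)\ge k_i$ and $\omega(k_{i+1})\ge1/\delta_i$. Then $\xi(n)\le k_i\le\omega(n)$ on $[N_i,N_{i+1}]$, and $\widetilde\xi(n)\ge\delta_in\ge n/\omega(n)$ on $[k_{i+1},k_{i+2}]$. Each family of intervals covers all large $n$.

For the last assertion, take $\omega(n)=\sqrt{n/\phi(n)}$, and recall that $\rho(n)=o(n)$ always. □

With $p=1$ and $v_i\equiv1$, the same construction gives $\widetilde B_K\ge\delta_i$ at $K=k_{i+1}-1$. Both inequalities of Theorem 8 then hold along the subsequence $n=k_{i+1}$. By Theorem 6, a second restriction is needed to sustain such a loss at all large sample sizes.

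## 5. Examples

*Example 9 (power-law holdings).* A polynomial lasting cost does not require irregular coefficients. Take $p=3$, an integer $r\ge2$, and $\psi_j=c\,j^{-1-1/(2r^2)}$ with $\sum\psi_j<1$. Put $k_i=2^{r^i}$ for $i\ge0$. Label the required stocks $0,1,2$, and finance the stocks in $(k_i,k_{i+1}]$ entirely from required stock $i\bmod3$. The first two stocks may be financed arbitrarily.

For $i\ge2$ and $k_i<K\le k_{i+1}$, let $v$ be the coordinate vector of required stock $(i+1)\bmod3$. Then

$$v^TG_Kv\le1+k_{i-1},\qquad |v^Tt_K|\ge\sum_{k_{i+1}<j\le2k_{i+1}}\psi_j\ge c\,k_{i-1}^{-1/2}.$$

By (4), $\widetilde B_K\ge ck_{i-1}^{-2}\ge cK^{-2/r}$, whereas $B_K\le CK^{-1-1/r^2}$. Therefore

$$\rho(n)\ge c\,n^{\frac r{r+2}-\frac{r^2}{2r^2+1}} .$$

The exponent is $2/11$ for $r=4$ and tends to the optimal value $1/2$ as $r\to\infty$.

*Example 10 (the simulation design of [1]).* That design has $\psi_j=\zeta/j$ for $j\le1000$, a budget constraint, and 17 models at $n=200$. We read the $t(3)$ regressor as independent of the others and let model $K$ contain $K$ alternative regressors.

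Assumptions 1 do not apply, but the population approximation errors depend only on second moments. After the required regressor is scaled to unit variance, (3) gives them exactly:

$$B_{17}=\zeta^2\sum_{j=18}^{1000}j^{-2}\approx0.056\,\zeta^2,\qquad \widetilde B_{17}=B_{17}+\frac{\zeta^2\big(\sum_{j=18}^{1000}j^{-1}\big)^2}{17+1/3}\approx1.00\,\zeta^2 .$$

Thus truncating the restriction causes about 94 percent of the approximation error of the largest candidate.

*Remark 11 (restoring the restrictions).* The unrestricted average need not satisfy (2). Pad its coefficient vector $\widehat\beta$ with zeros up to $N\ge M$ alternative stocks. The discrepancy $d=F_N\widehat\beta-b$ does not depend on $N$, and $\widehat\beta-F_N^TG_N^{-1}d$ satisfies (2) exactly.

This correction changes the fit by $-Q_Nd$, where $Q_N=(X,Z_1,\dots,Z_N)F_N^TG_N^{-1}$ has expected squared Frobenius norm at most $\kappa n\operatorname{tr}G_N^{-1}$. If $G_N^{-1}\to0$, as for the budget constraint and in Example 9, the change tends to zero in probability as $N\to\infty$ with $n$ fixed. The restrictions can then be imposed after averaging at arbitrarily small cost, although this may require far more than $n$ stocks.

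## 6. Conclusions

Under Assumptions 1, an optimal average of approximately restricted models can be much less accurate than a feasible average of the same models without restrictions. No choice of weights in the simplex removes the loss. With one restriction, the loss that persists at all large sample sizes is at most a power of $\log n$. With two portfolio restrictions it can reach $\sqrt n\log n$, and with two arbitrary restrictions it can reach any $o(n)$.

The results have two main limitations. First, the regressors are Gaussian and well conditioned, which excludes a dominant market factor. Second, the extremal models use very long runs of stocks, so the thresholds describe worst cases and not typical finite samples. Finding the thresholds for factor models remains open.
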